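# A Short Proof that Baum's Algorithm Learns Intersections of Halfspaces with respect to Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2009, Klivans, Long, and Tang showed that Baum's algorithm learns the intersection of two origin-centered halfspaces in polynomial time under every mean zero, log-concave distribution [10]. The difficult step in their analysis compares the probability of a cone with that of its reflection. We give a short, elementary proof of this comparison and deduce their theorem in full. The proof uses no isotropic position, no pointwise estimates on the density, and no bound on its tails.

The idea is to represent the density by a convex body in one more dimension. A single affine map of this body into itself then carries out the comparison.

## 1 Introduction

An *origin-centered halfspace* is a set $H_w=\{x\in\mathbb{R}^n \mid w\cdot x\ge 0\}$ with $w\ne 0$. One halfspace can be learned under any distribution by linear programming. For an intersection of two, the recent distribution-free algorithms of Alman, Patel, and Servedio [1] and of Lu [11] take time $2^{\tilde O(\sqrt n)}$ and $2^{O(\sqrt n)}$, respectively.

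Polynomial time is possible when the distribution is restricted. Baum [3] achieved it for two origin-centered halfspaces under any distribution that is symmetric about the origin. Klivans, Long, and Tang [10] proved that the same algorithm works under any mean zero, log-concave distribution. Using a different algorithm, Vempala [14] handled any constant number of centered halfspaces under log-concave distributions. Our subject is a simpler proof of the theorem of [10].

### 1.1 Log-Concave Densities and Reflected Cones

In [10], symmetry is replaced by the inequality

$$\Pr(-R)\le\kappa\Pr(R), \tag{1}$$

where $R$ is any intersection of three origin-centered halfspaces and $\kappa$ is an absolute constant. The proof there puts the distribution in isotropic position and projects it to three dimensions. It takes five density estimates from the work of Lovász and Vempala [12], derives an exponential tail bound from them, and integrates in spherical coordinates. Balcan and Zhang [2] developed analogous density estimates to extend the learning result to isotropic $s$-concave densities with $s\ge-1/(2n+3)$.

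The closest work in convex geometry is by Fradelizi, Meyer, and Yaskin [9], who prove inequalities of the form (1) for marginals of convex bodies. They attach a centered convex body $L\subset\mathbb{R}^d$ to the density and apply the classical Minkowski–Radon inclusion $-L\subseteq dL$. Their argument needs three further results: Ball's theorem that $L$ is convex, the Berwald–Borell moment inequalities, and Fradelizi's bound on the maximum of a density in terms of its value at the centroid. The last two are used to compare $L$ with a second body, whose volume encodes the probabilities of cones.

### 1.2 Our approach: Adding One Dimension

We also use the Minkowski–Radon inclusion. It was already observed in [10] that this inclusion compares a cone with its reflection when the distribution is uniform on a convex body. To apply it to a general log-concave density $f$ on $\mathbb{R}^d$, we form the set

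$$\{(tx,t)\mid t>0,\ t^{d+2}\le f(x)\}\subset\mathbb{R}^{d+1}.$$

Its convexity is immediate. One change of variables shows both that its centroid is on the $t$-axis and that it encodes the probabilities of cones. None of the three further results used in [9] is needed.

The set itself comes from the standard perspective construction of convex analysis. Bodies of this kind have been used to study functional volume products; see Fradelizi, Gozlan, Sadovsky, and Zugmeyer [8]. Our contribution is to use this body to prove (1).

The passage from (1) to the learning guarantee follows [3, 10], with one saving: we do not need the Grünbaum-type bound $\Pr(H_w)\ge1/e$.

## 2 Preliminaries

### 2.1 VC Theory and sample complexity

We work in the PAC model, with accuracy $\varepsilon\in(0,1)$ and failure probability $\delta\in(0,1)$.

**Theorem 1 ([4]).** *There is an integer-valued function*

$$M(\varepsilon,\delta,d)=O\left(\frac d\varepsilon\log\frac2\varepsilon+\frac1\varepsilon\log\frac2\delta\right),\qquad M(\varepsilon,\delta,d)\ge\frac1\varepsilon,$$

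*with the following property. Fix a distribution and a concept $c$ in a class of VC dimension at most $d$, and draw at least $M(\varepsilon,\delta,d)$ independent points. Except with probability $\delta$, every member of the class that agrees with $c$ on these points differs from $c$ on a set of probability at most $\varepsilon$.*

Origin-centered halfspaces in $\mathbb{R}^n$ have VC dimension $n$. The *quadratic classifiers* $x\mapsto\operatorname{sgn}(\sum_{i,j}w_{ij}x_ix_j)$ are linear threshold functions of the $n^2$ products $x_ix_j$, so their VC dimension is at most $n^2$.

### 2.2 Log-concave densities and convex bodies

A distribution on $\mathbb{R}^n$ is *log-concave* if it has a density $f$ for which $-\log f$ is convex, the value $+\infty$ being allowed. In particular, hyperplanes have probability zero. We quote only one fact about these distributions, which is also used in [10].

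**Lemma 1 (Prékopa [13]).** *The orthogonal projection of a log-concave distribution onto a subspace is a log-concave distribution on that subspace.*

A *cone* is a Borel set closed under multiplication by positive scalars. A *convex body* is a compact convex set of positive volume. The next lemma is classical (see [5]), and we include a proof for completeness.

**Lemma 2 (Minkowski–Radon).** *If $B\subset\mathbb{R}^m$ is a convex body with centroid $b$, then $b-(p-b)/m\in B$ for every $p\in B$.*

*Proof.* Translate so that $b=0$. For $0<\lambda<1$, the subset $(1-\lambda)p+\lambda B$ of $B$ has centroid $(1-\lambda)p$ and occupies a fraction $\lambda^m$ of the volume. The rest of $B$ therefore has centroid

$$-\frac{\lambda^m(1-\lambda)}{1-\lambda^m}\,p.$$

This point lies in $B$ by convexity, and it tends to $-p/m$ as $\lambda\to1$. □

## 3 Baum's Algorithm

Write $C=H_u\cap H_v$ for the target. Fix any constant $\kappa\ge5^6$; the much larger constant of [10] is one valid choice. The algorithm is as follows.

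1. Set
$$m_1:=M(\varepsilon/2,\delta/4,n^2),\qquad \eta:=\min\{\delta/(4e\kappa m_1),\ \varepsilon/2\},$$
$$m_2:=M(\eta,\delta/4,n),\qquad m_3:=\big\lceil\max\{2m_2/\varepsilon,\ (2/\varepsilon^2)\log(4/\delta)\}\big\rceil.$$
2. Request $m_3$ examples. If fewer than $m_2$ are positive, return the all-negative hypothesis.
3. Find an origin-centered halfspace $H'$ containing every positive example seen.
4. Request fresh examples until $m_1$ of them have fallen in $H'$, and call this sample $S$. Find a quadratic classifier $h_{\mathrm{xor}}$ that labels $S$ correctly.
5. Return the hypothesis $h$ that equals $h_{\mathrm{xor}}$ on $H'$ and is negative elsewhere.

These are the parameters of [10], with one misprint corrected. The minimum defining $\eta$ is printed there as a maximum, although the analysis there uses both upper bounds on $\eta$.

**Outline of proof.** Apart from boundaries, the classifier $\operatorname{sgn}((u\cdot x)(v\cdot x))$ is wrong only on $-C$. So Step 4 works as long as $(-C)\cap H'$ has small probability. The reflection of this region is the part of $C$ that $H'$ misses, which is small by Theorem 1. Lemma 3 compares a cone with its reflection, and Lemma 4 removes the dependence on the ambient dimension. Theorem 2 puts these facts together.

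**Lemma 3.** *Under any mean zero, log-concave distribution on $\mathbb{R}^d$, every cone $K$ satisfies*

$$\Pr(-K)\le(d+2)^{d+3}\Pr(K).$$

*Proof.* Let $f$ be the density. The function $W:=f^{-1/(d+2)}$, with values in $(0,\infty]$, is convex because it is the exponential of a convex function. Define

$$B:=\{(y,t)\in\mathbb{R}^d\times(0,\infty)\mid t\,W(y/t)\le1\},$$

and call $t$ the *height* of the point $(y,t)$. The set $B$ is convex. Indeed, if $(y,t)=\sum_i\lambda_i(y_i,t_i)$ is a convex combination of points of $B$, then

$$t\,W(y/t)=t\,W\Big(\sum_i\frac{\lambda_it_i}{t}\cdot\frac{y_i}{t_i}\Big)\le\sum_i\lambda_i\,t_iW(y_i/t_i)\le1.$$

For any function $g$ with $gf$ integrable, the substitution $y=tx$ gives

$$\int_B t\,g(y/t)\,dy\,dt=\int_{\mathbb{R}^d}g(x)\int_0^{1/W(x)}t^{d+1}\,dt\,dx=\frac1{d+2}\int_{\mathbb{R}^d}g(x)f(x)\,dx. \tag{2}$$

We use (2) three times.

First take $g=1$. Then $\int_Bt$ is positive and finite. So $B$ has positive volume, and its part above any fixed positive height has finite volume. For $p\in B$, the half-size copy $(p+B)/2$ lies in such a part, so $B$ has finite volume too. A convex set of finite positive volume is bounded, and its boundary has volume zero. We may therefore replace $B$ by its closure, a convex body in $\{t\ge0\}$, without affecting (2).

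Next take $g(x)=x_i$ for each $i$. Since the distribution has mean zero, $\int_By_i=0$. Thus the centroid of $B$ has the form $b=(0,\beta)$.

Finally, let $g$ be the indicator of $K$. Since $y/t\in K$ exactly when $y\in K$,

$$\Pr(K)=(d+2)\int_{B_K}t\,dy\,dt,\qquad\text{where } B_K:=\{(y,t)\in B\mid y\in K\}. \tag{3}$$

The same formula holds for $-K$.

Now consider the affine map $\Phi(p):=b-(p-b)/(d+2)$. In coordinates,

$$\Phi(y,t)=\left(\frac{-y}{d+2},\ \frac{(d+3)\beta-t}{d+2}\right).$$

Let $p=(y,t)\in B$. By Lemma 2, the point $p':=b-(p-b)/(d+1)$ belongs to $B$. This has two consequences.

- The point $\Phi(p)$ lies on the segment from $b$ to $p'$, hence in $B$. Therefore $\Phi(B_{-K})\subseteq B_K$.
- The height of $p'$ is nonnegative, which means that $t\le(d+2)\beta$. Therefore the height of $\Phi(p)$ is at least $\beta/(d+2)\ge t/(d+2)^2$.

Since $\Phi$ multiplies volumes by $(d+2)^{-(d+1)}$, we obtain

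$$\int_{B_K}t\ \ge\ \int_{\Phi(B_{-K})}t\ \ge\ (d+2)^{-(d+1)}(d+2)^{-2}\int_{B_{-K}}t.$$

By (3), this is the claimed inequality. □

As in [10], projecting onto the span of the normals makes the bound independent of $n$.

**Lemma 4.** *Under any mean zero, log-concave distribution on $\mathbb{R}^n$, every intersection $R$ of $k$ origin-centered halfspaces satisfies $\Pr(-R)\le(k+2)^{k+3}\Pr(R)$. In particular, (1) holds for $\kappa\ge5^6$.*

*Proof.* The normals span a subspace $U$ of dimension $d\le k$. A point lies in $\pm R$ exactly when its projection onto $U$ lies in $\pm(R\cap U)$. The projected distribution has mean zero and is log-concave by Lemma 1. Apply Lemma 3 to the cone $R\cap U$. □

We can now prove the main theorem.

**Theorem 2 (Klivans, Long, and Tang [10]).** *Let the target be an intersection of two origin-centered halfspaces, and let the distribution on $\mathbb{R}^n$ be log-concave with mean zero. With probability at least $1-\delta$, Baum's algorithm returns a hypothesis of error at most $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$, and $1/\delta$.*

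*Proof.* We ignore events of probability zero throughout.

Stopping in Step 2 is correct if $\Pr(C)\le\varepsilon$. If $\Pr(C)>\varepsilon$, then, since $m_2\le\varepsilon m_3/2$, Hoeffding's inequality bounds the probability of stopping by $e^{-m_3\varepsilon^2/2}\le\delta/4$. Suppose from now on that the algorithm reaches Step 3.

Given the labels, the positive examples are independent draws from the distribution conditioned on $C$, and all of them lie in $H_u$. By Theorem 1, except with probability $\delta/4$,

$$\Pr(C\setminus H')\le\eta\Pr(C). \tag{4}$$

Fix an $H'$ satisfying (4), and put $Z:=(-C)\cap H'$. The set $-Z$ is an intersection of three origin-centered halfspaces, and it coincides with $C\setminus H'$ off a hyperplane. Lemma 4 gives

$$\Pr(Z)\le\kappa\eta\Pr(C). \tag{5}$$

Also, (4) gives $\Pr(H')\ge(1-\eta)\Pr(C)\ge\Pr(C)/2$. Dividing,

$$\Pr(Z\mid H')\le2\kappa\eta\le\frac{\delta}{5m_1}.$$

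The sample $S$ consists of $m_1$ independent draws from the distribution conditioned on $H'$. Hence it avoids $Z$ except with probability $\delta/5$.

Let $q(x):=\operatorname{sgn}((u\cdot x)(v\cdot x))$. By Theorem 1, except with probability $\delta/4$, every quadratic classifier that agrees with $q$ on $S$ differs from $q$ on at most an $\varepsilon/2$ fraction of the mass of $H'$. Suppose that this holds and that $S$ avoids $Z$. Since $q$ gives the true label on $H'\setminus Z$, it labels $S$ correctly. So $h_{\mathrm{xor}}$ exists and agrees with $q$ on $S$.

The output $h$ can err only on $C\setminus H'$, on $Z$, or at points of $H'$ where $h_{\mathrm{xor}}\ne q$. By (4), (5), and $m_1\ge2/\varepsilon$,

$$\operatorname{err}(h)\le\eta+\kappa\eta+\frac\varepsilon2\le\frac{\delta}{5m_1}+\frac\varepsilon2\le\varepsilon.$$

It remains to bound the running time. The numbers $m_1,m_2,m_3$ are polynomial in $n$, $1/\varepsilon$, and $1/\delta$. Step 3 is a linear program with a constraint $w\cdot x\ge1$ for each positive example, and a multiple of $u$ is feasible. Step 4 is a linear program with a constraint $\ell\sum_{i,j}w_{ij}x_ix_j\ge1$ for each $x\in S$ with label $\ell\in\{-1,1\}$. When $S$ avoids $Z$, a multiple of $(u_iv_j)$ is feasible. Lemma 4 with $k=1$ gives $\Pr(H')\ge1/82$. So, by Hoeffding's inequality, $O(m_1+\log(1/\delta))$ draws suffice to collect $S$, except with probability $\delta/20$.

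The failure probabilities sum to $3(\delta/4)+\delta/5+\delta/20=\delta$. □

The same proof covers some heavy-tailed distributions. Lemma 3 used log-concavity only to show that $f^{-1/(d+2)}$ is convex. By the Borell–Brascamp–Lieb theorem [6, 7], if a density $f$ on $\mathbb{R}^n$ has $f^{-1/(n+2)}$ convex, then each $d$-dimensional marginal has a density $\tilde f$ with $\tilde f^{-1/(d+2)}$ convex. Using this in place of Lemma 1, we obtain Theorem 2, with unchanged constants, for all mean zero $s$-concave densities with $s\ge-1/(n+2)$. This includes the range treated in [2].

## References

1. J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
2. M.-F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. arXiv:1703.07758, 2017.
3. E. Baum. A polynomial time algorithm that learns two hidden unit nets. *Neural Computation*, 2(4):510–522, 1990.
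4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965, 1989.
5. T. Bonnesen and W. Fenchel. *Theory of Convex Bodies*. BCS Associates, 1987.
6. C. Borell. Convex set functions in d-space. *Periodica Mathematica Hungarica*, 6(2):111–136, 1975.
7. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.
8. M. Fradelizi, N. Gozlan, S. Sadovsky, and S. Zugmeyer. Transport-entropy forms of direct and converse Blaschke-Santaló inequalities. arXiv:2307.04393, 2023.
9. M. Fradelizi, M. Meyer, and V. Yaskin. On the volume of sections of a convex body by cones. arXiv:1604.05351, 2016.
10. A. R. Klivans, P. M. Long, and A. K. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In *APPROX-RANDOM*, pages 588–600, 2009.
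11. S. Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.
12. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3):307–358, 2007.
13. A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.
14. S. Vempala. A random-sampling-based algorithm for learning intersections of halfspaces. *JACM*, 57(6), Article 32, 2010.
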